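# A linear-size reduction to minimum bisection, and the hardness of cutting few vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige, Krauthgamer and Nissim gave a polynomial time approximation scheme for cutting exactly $j$ vertices out of an $n$-vertex graph with the fewest edges, provided that $j=O(\log n)$. We show that this range cannot be extended to $j=(\log n)^{1+\delta}$ for any $\delta>0$, unless 3SAT with $m$ clauses can be decided in time $2^{m^{1-\Omega(1)}}$. Under the same assumption, minimum bisection cannot be approximated within some fixed ratio $1+\varepsilon$ in time $2^{n^{1-\Omega(1)}}$. Both results hold for graphs of bounded degree. They follow from an unconditional gap-preserving reduction from maximum cut that increases the instance size by only a constant factor.

## 1 Introduction

Let $G$ be a graph on $n$ vertices, and let $j\le n/2$. We denote by $b_j$ the smallest number of edges that leave a set of exactly $j$ vertices. The minimum bisection size is $b=b_{n/2}$.

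On their way to the first sublinear approximation ratio for bisection, Feige, Krauthgamer and Nissim [10] approximated $b_j$ within a ratio of $O(1+j/\log n)$. In [11] they showed that the same randomized approach gives a PTAS (polynomial time approximation scheme) when $j=O(\log n)$. The logarithm enters because their algorithm must survive about $j$ random edge contractions, which happens with probability exponentially small in $j$. We ask whether a different algorithm could give a PTAS for, say, $j=\log^2 n$.

### 1.1 Where is the difficulty?

A lower bound for $j$ close to $\log n$ requires a very economical reduction. A formula with $m$ clauses must be encoded by the choice of only $m^{1+o(1)}$ vertices, and a constant gap must survive.

There is a natural attempt, starting from maximum cut in a graph $F$. Represent each vertex $v$ by two *literals* $(v,0)$ and $(v,1)$. Represent each edge $vw$ by the edges $(v,0)(w,1)$ and $(v,1)(w,0)$. A bisection that separates every pair of literals describes a cut of $F$, and it pays two edges for each edge of $F$ that is left uncut.

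However, a bisection need not separate the pairs. If $F$ consists of two disjoint copies of a graph, then the literals of one copy form a bisection of size zero. We need to impose one constraint per vertex of $F$, and the problem offers a single cardinality constraint. Many constraints can be packed into one by using very large vertex weights, but this makes $j$ too large.

### 1.2 Previous work

Räcke [28] approximates bisection within $O(\log n)$. Kumabe [20] and Anand, Kipouridis and Węgrzycki [2] find an optimal bisection in time $2^{O(b)}n^{O(1)}$. This is polynomial for $b=O(\log n)$, which answers a question raised in [10].

Feige [9] ruled out a PTAS for bisection under an average-case assumption on random 3SAT. Khot [17] did so under a worst-case assumption, with a reduction of subexponential size. Recently Bonnet [4], building on a hardness result of OpenAI [26] for uniform sparsest cut, showed that every constant ratio is NP-hard.

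These results do not locate the threshold for $j$ under a worst-case assumption. Padding a reduction of size $m^c$ gives hardness only when $j$ exceeds $(\log n)^c$. We know of no earlier gap reduction of size $m^{1+o(1)}$ from worst-case 3SAT to bisection.

Our reduction uses a code whose parity checks form a very good expander. Mao [23] constructs such codes with checks of weight three, but the dimension he guarantees is only a small power of the length. Constant rate beyond the reach of constraint counting is obtained, for other purposes, in [14, 19, 22]. We need constant rate together with a second eigenvalue below the inverse square of the check weight.

### 1.3 Our results

For a multigraph $F$, let $u(F)$ be the number of edges left uncut by a maximum cut. Our main theorem needs no complexity assumption.

**Theorem 1** *There are integer constants $C,\Delta$ and a deterministic algorithm with the following property. Given a multigraph $F$ with $m\ge1$ edges and integers $n,j$ with $Cm\le j\le n/2$, it outputs in time $n^{O(1)}$ an integer $0\le B\le Cm$ and a simple unweighted graph $G$, with $n$ vertices and maximum degree at most $\Delta$, such that*
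$$b_j(G)=B+2u(F).$$

Thus a PTAS for cutting $j$ vertices would approximate maximum cut arbitrarily well, in time $n^{O(1)}$, on all graphs with at most $j/C$ edges. To obtain concrete lower bounds we assume the following.

**Hypothesis S.** *There is no $\delta>0$ for which 3SAT with $m$ clauses can be decided in time $2^{O(m^{1-\delta})}$.*

This is the form in which we need the Satisfiability Hypothesis of [24]. We use neither the Exponential Time Hypothesis (see [24] for its current status) nor its gap version.

**Theorem 2** *There is a constant $\varepsilon>0$ such that, under Hypothesis S, none of the following is possible for any $\delta>0$, even on graphs of maximum degree $\Delta$:*

1. *Approximating $b_{j(n)}$ within $1+\varepsilon$ in polynomial time, where $j(n)$ is any function computable in time $n^{O(1)}$ with $(\log n)^{1+\delta}\le j(n)\le n/2$ for all large $n$.*
2. *Approximating $b$ within $1+\varepsilon$ in polynomial time on graphs with $b\le(\log n)^{1+\delta}$.*
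3. *Approximating $b$ within $1+\varepsilon$ in time $2^{O(n^{1-\delta})}$.*

*The same holds for randomized algorithms if Hypothesis S is assumed for them.*

Under the randomized hypothesis, the first item and [11] place the threshold for a PTAS at $j=(\log n)^{1+o(1)}$. The second item shows that the logarithmic range of [2, 20] is nearly the largest possible, even if exact solutions are replaced by an approximation scheme. The third nearly matches exhaustive search.

Our $\varepsilon$ is very small, and we do not rule out a larger constant ratio for $j=(\log n)^{1+\delta}$. The improvement over [4] is in the size of the reduction, and not in the gap.

The code behind these results may have other uses.

**Theorem 3** *For every $c>0$ there are arbitrarily large even integers $q$, each with a constant $D$, for which the following holds. Given $N$, one can construct in time $N^{O(1)}$ a set $\Gamma$ of size $O(N)$ and a list of $D|\Gamma|$ checks, each a $q$-tuple of distinct elements of $\Gamma$, such that:*

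1. *Every element of $\Gamma$ occupies each of the $q$ positions in exactly $D$ checks.*
2. *The functions $\Gamma\to\mathbb F_2$ that sum to zero on every check form a space of dimension at least $N$.*
3. *For every $\varphi:\Gamma\to\mathbb R$ and all positions $i\ne i'$, a random check $(g_1,\dots,g_q)$ satisfies*
$$\mathbb E\,\varphi(g_i)\varphi(g_{i'})\le(\mathbb E\varphi)^2+q^{-c}\,\mathbb E\varphi^2 .$$

*The implied constants may depend on $q$.*

### 1.4 Techniques

We repair the attempt of Section 1.1 by asking the literals to satisfy the parity checks of a code. A pair of literals that is not separated spoils every check in which it takes part. A graph cannot charge for a violated parity check without also rewarding agreement among the bits of that check. If the checks mix well, then this reward is too small to be worth pursuing in a nearly balanced cut. Mixing plays a similar role in [9, 15, 17].

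Such strong mixing requires far more checks than bits, so counting constraints says nothing about the dimension of the code. We obtain codewords from polynomials instead. The bits are placed at solutions of a pair of matrix equations, so that each check lies on a curve of solutions. Any message can be interpolated by a polynomial, whose degree along these curves may be huge. In characteristic two we can repeatedly replace the polynomial by a kind of root of it. This preserves the message and drives the degree down to a constant.

The ingredients of this argument come from arithmetic geometry. The equations define a cover of the type studied by Lang [21], in the spirit of the towers of Garcia and Stichtenoth [13]. The curves are modeled on the families of Moret-Bailly [25]. Proposition 3 adapts the idea behind Fontaine's ramification bound [12]. The root is a Cartier operator, used as in the proof of Christol's theorem [6]. No results from these papers are needed in our proofs.

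### 1.5 Conventions and notation

Logarithms are to base 2. Expectations and inner products on a finite set refer to the uniform distribution. For a matrix $X$, we write $X^{(p)}$ for the matrix of $p$-th powers of its entries. In characteristic two this operation respects sums and products whenever $p$ is a power of two. For a vector $a$ of exponents, $x^a=\prod_i x_i^{a_i}$ and $|a|=\sum_i a_i$.

An *expander* is a simple graph in which every set $S$ containing at most half of the vertices has at least $|S|$ outgoing edges. There is a constant $\Delta$ such that expanders of every size, with degrees at most $\Delta-1$, can be constructed in polynomial time. (Use [1] for large sizes and cliques for small ones.)

### 1.6 Roadmap

Section 2 bounds the dimension of a general family of codes. Section 3 selects members of the family whose checks mix well, and proves Theorem 3. Section 4 proves Theorem 1, using only the statement of Theorem 3. Section 5 derives Theorem 2.

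## 2 Codes with many checks and constant rate

Let $p\ge4$ be a power of two, and let $q=p^2$. Let $\mathcal A$ and $\mathcal B$ be linear spaces of $d\times d$ matrices over $\mathbb F_q$. Assume that the product of any two matrices of $\mathcal A$ is zero, and likewise for $\mathcal B$. Let $\Gamma$ be a subgroup of $SL_d(\mathbb F_q)$ containing $I+\mathcal A$ and $I+\mathcal B$.

Call $(A,B)\in\mathcal A\times\mathcal B$ *admissible* if $AB=BA=0$. For such a pair, $t\mapsto I+tA+t^pB$ is a homomorphism from the additive group of $\mathbb F_q$ to $\Gamma$.

**Lemma 1** *Suppose that $k=\dim\mathcal A+\dim\mathcal B$ is at most $p/4$. Then the functions $c:\Gamma\to\mathbb F_2$ that satisfy*
$$\sum_{t\in\mathbb F_q}c\big(g(I+tA+t^pB)\big)=0$$
*for all $g\in\Gamma$ and all admissible $(A,B)$ form a space of dimension at least $|\Gamma|/q^k$.*

Note that the bound on the rate does not depend on $d$. We set up some notation, and then prove the lemma through three propositions.

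Let $K$ be a complete, algebraically closed, non-archimedean field containing $\mathbb F_q[T]$, in which a polynomial of degree $e$ has absolute value $2^e$. One may take the completion of the algebraic closure of $\mathbb F_q((1/T))$. For a vector or matrix over $K$, let $|\cdot|$ be the largest absolute value of an entry. Then $|XY|\le|X||Y|$ and $|X^{(p)}|=|X|^p$.

Fix bases $A_1,\dots,A_{k'}$ of $\mathcal A$ and $B_{k'+1},\dots,B_k$ of $\mathcal B$. For $x=(x_1,\dots,x_k)$ put
$$U(x)=I+\sum_{i\le k'}(x_i^q+x_i)A_i,\qquad V(x)=I+\sum_{i>k'}(x_i^q+x_i)B_i^{(p)} .$$
We have $U(x+y)=U(x)U(y)$, $U(x)^2=I$ and $\det U(x)=1$, and the same holds for $V$. A *point* is a triple $P=(x,g,h)$ with $x\in K^k$, $|x|\le2$ and $g,h\in SL_d(K)$, such that
$$h^{(p)}=g\,U(x),\qquad g^{(p)}=h\,V(x). \tag{1}$$
For example, $(x,g,g^{(p)})$ is a point whenever $x\in\mathbb F_q^k$ and $g\in\Gamma$.

At any point, $|U(x)|,|V(x)|\le2^q$. By (1), the number $M=\max(|g|,|h|)$ therefore satisfies $M^p\le2^qM$. Inverting (1) gives the same inequality for $\max(|g^{-1}|,|h^{-1}|)$. Hence
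$$|g|,\ |h|,\ |g^{-1}|,\ |h^{-1}|\ \le\ 2^{q/(p-1)}. \tag{2}$$
Below, $f$ denotes a polynomial over $\mathbb F_q$ in the entries of $x,g,h$. We let $\|f\|$ be the supremum of $|f(P)|$ over all points. It is finite by (2).

**Proposition 2** *For every admissible $(A,B)$ there is a vector $\alpha\in\mathbb F_q^k$ such that, for all $x_0\in\mathbb F_q^k$, $g_0\in\Gamma$ and $t\in K$ with $|t|\le2$, the triple*
$$P(t)=\Big(x_0+t\alpha,\ \ g_0(I+tA+t^pB),\ \ g_0^{(p)}(I+t^pA^{(p)}+tB^{(p)})\Big)$$
*is a point. If $\|f\|<2^{q-1}$, then $\sum_{t\in\mathbb F_q}f(P(t))=0$.*

**Proof:** Define $\alpha$ by $A=\sum_{i\le k'}\alpha_iA_i$ and $B^{(p)}=\sum_{i>k'}\alpha_iB_i^{(p)}$. At $x=x_0+t\alpha$ we have $U(x)=I+(t^q+t)A$ and $V(x)=I+(t^q+t)B^{(p)}$. By admissibility, both sides of the first equation in (1) equal $g_0(I+t^qA+t^pB)$. Both sides of the second equal $g_0^{(p)}(I+t^pA^{(p)}+t^qB^{(p)})$. The determinants are 1, so $P(t)$ is a point.

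In particular $P(T)$ is a point. The polynomial $f(P(T))\in\mathbb F_q[T]$ thus has absolute value below $2^{q-1}$, so its degree is at most $q-2$. Every such polynomial sums to zero over $\mathbb F_q$. $\square$

It remains to find many polynomials of small norm. Put $\rho=2^{-(2p+3)}$ and $\Omega=\{0,\dots,p-1\}^k$. For power series in $y=(y_1,\dots,y_k)$, we write $\equiv$ for congruence modulo $(y_1^p,\dots,y_k^p)$. This means that the coefficients of $y^a$ agree for all $a\in\Omega$.

**Proposition 3** *Let $(x,g,h)$ be a point, and expand*
$$f\big(x+y,\ gU(y),\ hV(y)\big)=\sum_a c_ay^a .$$
*Then $|c_a|\le\|f\|\,\rho^{-|a|}$ for every $a\in\Omega$.*

**Proof:** Consider the power series $\sum s_ay^a$ over $K$ with $|s_a|\rho^{|a|}\to0$. They form a complete ring under the norm $\max_a|s_a|\rho^{|a|}$. By the maximum modulus principle [5, Section 5.1.4], this norm equals the supremum of the absolute value of the series over $y\in K^k$ with $|y|\le\rho$.

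Let $X=gU(y)g^{-1}$ and $Y=hV(y)h^{-1}$. By (2), the entries of $X-I$ and $Y-I$ have norm at most $2^{2q/(p-1)}\rho$. This is less than 1, because $2q/(p-1)=2p+2+2/(p-1)$. Therefore the products
$$E=\cdots Y^{(p^3)}X^{(p^2)}Y^{(p)}X,\qquad E'=\cdots X^{(p^3)}Y^{(p^2)}X^{(p)}Y$$
converge, and they have determinant 1. Since $X^2=Y^2=I$, they satisfy $E'^{(p)}=EX$ and $E^{(p)}=E'Y$. It follows that
$$(E'h)^{(p)}=EXg\,U(x)=Eg\,U(x+y),$$
$$(Eg)^{(p)}=E'Yh\,V(x)=E'h\,V(x+y).$$
So $(x+y,Eg,E'h)$ is a point for every $y$ with $|y|\le\rho$. Consequently the series $f(x+y,Eg,E'h)$ has norm at most $\|f\|$.

The matrices $X-I$ and $Y-I$ have no constant term, so $E\equiv X$ and $E'\equiv Y$. Thus $Eg\equiv gU(y)$ and $E'h\equiv hV(y)$. For $a\in\Omega$, the coefficient of $y^a$ in the series is therefore $c_a$. $\square$

**Proposition 4** *For every $f$ there is a polynomial $f_0$ over $\mathbb F_q$ such that $f_0(P)^p=f(P)$ at all points with $x=0$, and*
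$$\|f_0\|^p\le\|f\|\cdot2^{k(2p+4)(p-1)} .$$

**Proof:** Regard the entries of $x,g,h$ as independent variables. In $f(x,h^{(p)}U(x),g^{(p)}V(x))$, the entries of $g$ and $h$ occur only with exponents divisible by $p$. Every element of $\mathbb F_q$ is a $p$-th power. Grouping monomials by their exponents of $x$ modulo $p$, we obtain polynomials $f_a$ with
$$f\big(x,\ h^{(p)}U(x),\ g^{(p)}V(x)\big)=\sum_{a\in\Omega}x^af_a(x,g,h)^p. \tag{3}$$
We show that $f_0$ has the required properties.

Fix a point $P=(x,g,h)$, and let $c_a$ be as in Proposition 3. By (1), we have $h^{(p)}U(x+y)=gU(y)$ and $g^{(p)}V(x+y)=hV(y)$. Also $f_a(x+y,g,h)^p\equiv f_a(P)^p$. Substituting $x+y$ for $x$ in (3) therefore gives
$$\sum_{a\in\Omega}c_ay^a\equiv\sum_{a\in\Omega}(x+y)^af_a(P)^p .$$
Both sides have degree below $p$ in each $y_i$, so they are equal as polynomials. Setting $y=x$, and recalling that the characteristic is two, we get
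$$f_0(P)^p=\sum_{a\in\Omega}c_ax^a .$$
If $x=0$, this equals $c_0=f(P)$. In general, Proposition 3 and the ultrametric inequality bound its absolute value by $\|f\|(2/\rho)^{k(p-1)}$. $\square$

**Proof of Lemma 1:** Take any function $c:\Gamma\to\mathbb F_2$. By interpolation there is an $f$ with $f(0,g,g^{(p)})=c(g)$ for all $g\in\Gamma$. Replacing $f$ by $f_0$ preserves these values, since they are 0 or 1. Moreover, for $e=k(2p+4)$, Proposition 4 says that
$$\log\|f_0\|-e\le(\log\|f\|-e)/p .$$
We have $e\le q/2+p\le q-2$. After finitely many replacements, then, $\|f\|<2^{q-1}$.

Let $\widetilde{\mathcal C}$ be the space of functions $\tilde c:\mathbb F_q^k\times\Gamma\to\mathbb F_2$ such that
$$\sum_{t\in\mathbb F_q}\tilde c\big(x_0+t\alpha,\ g_0(I+tA+t^pB)\big)=0$$
for all $x_0,g_0$ and all admissible $(A,B)$, with $\alpha$ as in Proposition 2. Fix an $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$. For $t\in\mathbb F_q$, the point $P(t)$ has the form $(x,g,g^{(p)})$. Hence $\tilde c(x,g)=\pi(f(x,g,g^{(p)}))$ belongs to $\widetilde{\mathcal C}$, and $\tilde c(0,g)=c(g)$. Since $c$ was arbitrary, $\dim\widetilde{\mathcal C}\ge|\Gamma|$.

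Finally we remove the coordinate $x$. The translations of $\mathbb F_q^k$ act on $\widetilde{\mathcal C}$, and they are generated by $k\log q$ commuting involutions. A linear involution $\sigma$ over $\mathbb F_2$ satisfies $(\sigma+1)^2=0$, so its fixed space has at least half the dimension. This fixed space is preserved by the remaining involutions. Hence the members of $\widetilde{\mathcal C}$ that do not depend on $x$ form a space of dimension at least $|\Gamma|/q^k$. They satisfy the equations of the lemma. $\square$

## 3 Choosing checks that mix

Lemma 1 limits the dimensions of $\mathcal A$ and $\mathcal B$, but it allows all admissible pairs as checks. We now choose spaces that have very many such pairs.

Let $r\ge4$ be a power of two, and put $p=16r^2$ and $q=p^2$. Let $R$ be a proper finite extension of $\mathbb F_q$, and let $\theta$ generate its multiplicative group. Take $\Gamma=SL_{2r}(R)$. By choosing a basis of $R$ over $\mathbb F_q$, we regard $\Gamma$ as a group of matrices of determinant 1 over $\mathbb F_q$. Let $\mathcal A$ and $\mathcal B$ consist of the block matrices
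$$\begin{pmatrix}0&X\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\Y&0\end{pmatrix}$$
respectively, where $X,Y$ are $r\times r$ with entries in $\mathbb F_q+\theta\,\mathbb F_q$. Then $k=4r^2=p/4$, as Lemma 1 requires.

In this section $Z$ ranges over the subspaces of $\mathbb F_q^r$ of dimension $r/2$. Define
$$N_Z=\{X\in\mathbb F_q^{r\times r}:\ \operatorname{im}X\subseteq Z\subseteq\ker X\},$$
$$W_Z=\left\{\begin{pmatrix}I&X\\Y&I\end{pmatrix}:\ X,Y\in N_Z+\theta N_Z\right\}.$$
Any two matrices of $N_Z$ have product zero. Hence $W_Z$ is a subgroup of $\Gamma$ isomorphic to the additive group $N_Z^4$, and each of its elements is $I+A+B$ for an admissible pair.

Let $\Gamma$ act on real functions on $\Gamma$ by $(w\varphi)(g)=\varphi(gw)$. Averaging over $W_Z$ is an orthogonal projection $P_Z$. Put $Q=\mathbb E_ZP_Z$.

**Lemma 5** *On functions of mean zero, every eigenvalue of $Q$ is $O(r^8q^{-r/4})$. The implied constant is absolute.*

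Fix a unit eigenvector $\varphi$ of mean zero, with eigenvalue $\mu\in[0,1]$. We first show that $\mu$ is very close to 0 or to 1, and then that it is not very close to 1. The two propositions together give the lemma.

**Proposition 6** $\mu(1-\mu)\le16\,q^{-r/4}$.

**Proof:** Call $Z$ and $Z'$ *neighbors* if $\dim(Z\cap Z')=r/4$. Fix $Z$, and let $Z'$ be a random neighbor. Then $Z\cap Z'$ and $(Z+Z')^\perp$ are independent uniform subspaces of dimension $r/4$ in $Z$ and $Z^\perp$. This is because the stabilizer of $Z$ in $GL_r(\mathbb F_q)$ acts transitively on such pairs of subspaces.

We claim that a nontrivial character $\chi$ of $W_Z$ is trivial on $W_Z\cap W_{Z'}$ with probability at most $2q^{-r/4}$. On one of the four copies of $N_Z$ we have $\chi(X)=(-1)^{\operatorname{Tr}L(X)}$, where $L$ is a nonzero $\mathbb F_q$-linear functional and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. If $\chi$ is trivial on the intersection, then $L$ vanishes on $N_Z\cap N_{Z'}$. This space contains $vy^{\mathsf T}$ for all $v\in Z\cap Z'$ and $y\in(Z+Z')^\perp$.

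The matrices $vy^{\mathsf T}$ with $v\in Z$ and $y\in Z^\perp$ span $N_Z$. So for some $y_0\in Z^\perp$, the functional $v\mapsto L(vy_0^{\mathsf T})$ is nonzero on $Z$. It vanishes on $Z\cap Z'$ with probability at most $q^{-r/4}$. If it does not, fix $v\in Z\cap Z'$ at which it is nonzero. Then $y\mapsto L(vy^{\mathsf T})$ vanishes on $(Z+Z')^\perp$ with probability at most $q^{-r/4}$. This proves the claim.

Let $P_{Z,Z'}$ be the average over $W_Z\cap W_{Z'}$. Decomposing $\varphi$ orthogonally according to the characters of $W_Z$, the claim gives
$$\mathbb E\|P_{Z,Z'}\varphi-P_Z\varphi\|^2\le2q^{-r/4}.$$
By symmetry and the triangle inequality, a random pair of neighbors satisfies $\mathbb E\|P_Z\varphi-P_{Z'}\varphi\|^2\le8q^{-r/4}$.

Any two subspaces $Z,Z''$ have a common neighbor. Indeed, in a suitable basis they are coordinate subspaces, with index sets $J,J''$. Let $i=\min(|J\cap J''|,r/4)$. Take $i$ indices from the intersection, $i$ from outside the union, and $r/4-i$ from each of the two differences.

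Now choose $Z,Z''$ independently, and let $Z'$ be a random common neighbor. The group $GL_r(\mathbb F_q)$ is transitive on ordered pairs of neighbors, so both $(Z,Z')$ and $(Z',Z'')$ are uniform among such pairs. Therefore
$$2\mu-2\mu^2=\mathbb E\|P_Z\varphi-P_{Z''}\varphi\|^2\le32\,q^{-r/4}.\qquad\square$$

For the second step we use a known fact. For $i\ne l$, let $e_{il}(z)$ be the identity matrix with $z$ added in position $(i,l)$. The group $SL_3(\mathbb F_2[T])$ is generated by the matrices $e_{il}(1)$ and $e_{il}(T)$, and it has Kazhdan's property (T); see [8, Theorem 1.1]. Thus there is an absolute constant $\kappa$ such that, in any unitary representation, if each generator moves a vector by at most $\eta$, then each group element moves it by at most $\kappa\eta$. We combine this with bounded generation, in the manner of [16, 29].

**Proposition 7** $1-\mu=\Omega(r^{-8})$.

**Proof:** Put $\delta(w)=\|w\varphi-\varphi\|$ and $\eta=r^2\sqrt{1-\mu}$. We have $\delta(ww')\le\delta(w)+\delta(w')$ and $\delta(w^{-1})=\delta(w)$. For $w\in W_Z$ we also have $\delta(w)\le2\|\varphi-P_Z\varphi\|$.

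Let $\mathcal N$ be the sum of all the spaces $N_Z$. It is invariant under conjugation, and it contains every off-diagonal matrix unit. Some $r^2$ spaces $N_{Z_i}$ (with repetitions allowed) already span $\mathcal N$. They still do so after a common random element of $GL_r(\mathbb F_q)$ is applied to all the $Z_i$. Since $\mathbb E_Z\|\varphi-P_Z\varphi\|^2=1-\mu$, we may choose them so that $\sum_i\|\varphi-P_{Z_i}\varphi\|\le\eta$.

For distinct $i,l\le r$ and $z\in\{1,\theta\}$, each of $e_{i,r+l}(z)$ and $e_{r+l,i}(z)$ is a product of one element from each of the chosen groups. So each has $\delta\le2\eta$. The pairs $\{i,r+l\}$ form a graph of diameter three on the $2r$ indices. For distinct $i,i',l$, the commutator of $e_{ii'}(z)$ and $e_{i'l}(1)$ is $e_{il}(z)$. It follows that $\delta(e_{il}(z))=O(\eta)$ for all distinct $i,l\le2r$ and $z\in\{1,\theta\}$.

The substitution $T\mapsto\theta$ maps $\mathbb F_2[T]$ onto $R$. Applying property (T) to each triple of indices gives $\delta(e_{il}(z))=O(\eta)$ for all $z\in R$. By Gaussian elimination, every $w\in\Gamma$ is a product of $O(r^2)$ such matrices, so $\delta(w)=O(r^2\eta)$. On the other hand, the average of $w\varphi$ over $\Gamma$ is zero, so some $w$ has $\delta(w)\ge1$. Hence $r^4\sqrt{1-\mu}=\Omega(1)$. $\square$

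**Proof of Theorem 3:** Take any $r$ so large that the bound in Lemma 5 is at most $q^{-c}$. Take the smallest $R$ for which $|\Gamma|\ge q^kN$. The size of $\Gamma$ is within a constant factor of $|R|^{4r^2-1}$, so $|\Gamma|=O(N)$.

For every $g\in\Gamma$, every $Z$, and every $I+A+B\in W_Z\setminus\{I\}$, list the check
$$\big(g(I+tA+t^pB)\big)_{t\in\mathbb F_q}.$$
Its entries are distinct. The number $D$ of choices for $(Z,A,B)$ depends only on $r$, and the list can be written in polynomial time. The first item holds because right multiplication permutes $\Gamma$. The second follows from Lemma 1.

For the third, fix $t\ne t'$ and condition on $Z$. The entries in these positions are $g'$ and $g'w$, where $g'$ is uniform and independent of $w=I+(t+t')A+(t+t')^pB$. The element $w$ is uniform in $W_Z\setminus\{I\}$. For any real function $\varphi$, including the term $w=I$ can only increase the average of $\langle\varphi,w\varphi\rangle$. So the expectation in question is at most $\langle\varphi,Q\varphi\rangle$. By Lemma 5 this is at most $(\mathbb E\varphi)^2+q^{-c}\,\mathbb E\varphi^2$. $\square$

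## 4 A reduction of linear size

We now prove Theorem 1. Apply Theorem 3 with $c=3$, and fix $q$ large enough that $2^{q-3}\ge2\Delta$. We first build a multigraph with two terminals, in which only the literals count towards the balance. We then turn it into an ordinary graph.

### 4.1 Forcing the literals apart

**Splitting stage.** Introduce a Boolean variable for each of the $2m$ edge ends of $F$. Require the two ends of each edge to be different. On the ends that meet at a vertex of $F$, place an expander of equality constraints.

Every variable occurs in at most $\Delta$ constraints, and the minimum number of violated constraints is $u(F)$. Indeed, flipping the minority variables of an expander repairs at least one equality per flipped variable, and it breaks at most one inequality per flipped variable. So some optimal assignment is constant on every expander, and such assignments are the cuts of $F$.

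**Encoding stage.** Construct the code of Theorem 3 with $N=2m$. By Gaussian elimination, find $2m$ elements of $\Gamma$ on which every assignment extends to a codeword. Identify them with the variables.

The multigraph $H$ has two terminals $s,t$, and two literals $(g,0),(g,1)$ for every $g\in\Gamma$. For an equality constraint on $g,g'$, join $(g,\beta)$ to $(g',\beta)$ for $\beta=0,1$. For an inequality constraint, join $(g,\beta)$ to $(g',1-\beta)$ for $\beta=0,1$.

**Checking stage.** Consider every check $(g_1,\dots,g_q)$, every $\beta\in\{0,1\}^q$, and every $\tau\in\{0,\dots,q\}$ with $\tau\not\equiv|\beta|\pmod2$. For each such triple, add an *auxiliary* vertex. Join it by one edge to each literal $(g_i,\beta_i)$, by $q-\tau$ edges to $s$, and by $\tau$ edges to $t$. This is a standard way of expressing a concave function of a count by a cut, cf. [18].

Call an $s$–$t$ cut of $H$ *nearly balanced* if the number of literals on either side differs from $|\Gamma|$ by at most $|\Gamma|/(2q^2)$.

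**Lemma 8** *There is an efficiently computable nonnegative integer $B=O(m)$ such that every nearly balanced $s$–$t$ cut of $H$ has size at least $B+2u(F)$. Equality holds for some $s$–$t$ cut with exactly $|\Gamma|$ literals on each side.*

Fix the sides of the literals. Let $z(g,\beta)=-1$ if $(g,\beta)$ is with $s$, and $z(g,\beta)=1$ otherwise. Put
$$\varphi(g)=\tfrac12\big(z(g,0)+z(g,1)\big),\qquad\psi(g)=\tfrac12\big(z(g,0)-z(g,1)\big).$$
Call $g$ *bad* if its two literals are on the same side. A bad element has $\varphi=\pm1$ and $\psi=0$. Any other element has $\varphi=0$ and $\psi=\pm1$.

**Proposition 9** *When the auxiliary vertices of a check $(g_1,\dots,g_q)$ are placed optimally, the number of their edges that are cut is*
$$c_q+2^{q-2}\Big(1-\prod_i\psi(g_i)-\sum_{i<i'}\varphi(g_i)\varphi(g_{i'})\Big),$$
*where $c_q$ is a nonnegative integer depending only on $q$.*

**Proof:** Fix $\beta$, and let $\sigma$ be the number of literals $(g_i,\beta_i)$ that are with $s$. The auxiliary vertex with parameter $\tau$ costs
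$$\min(q-\sigma+\tau,\ \sigma+q-\tau)=q-|\sigma-\tau| .$$
Since $q$ is even, summing the arithmetic progressions on the two sides of $\sigma$ gives
$$\sum_{\tau\not\equiv|\beta|}|\sigma-\tau|=\frac{q^2}4+\frac{q+1}2\,\mathbf 1\big[|\beta|\text{ odd}\big]-\frac{\sigma(q-\sigma)+\mathbf 1[\sigma\not\equiv|\beta|]}2 ,$$
where congruences are modulo 2. So, up to a term that does not depend on the cut, the cost for $\beta$ is half of $\sigma(q-\sigma)+\mathbf 1[\sigma\not\equiv|\beta|]$.

The product $\sigma(q-\sigma)$ counts the separated pairs among the $q$ literals, and $(-1)^{\sigma+|\beta|}=\prod_i(-1)^{\beta_i}z(g_i,\beta_i)$. For a random $\beta$ we therefore have
$$\mathbb E\,\sigma(q-\sigma)=\sum_{i<i'}\frac{1-\varphi(g_i)\varphi(g_{i'})}2,\qquad \Pr[\sigma\not\equiv|\beta|]=\frac{1-\prod_i\psi(g_i)}2 .$$
Summing over the $2^q$ values of $\beta$ gives the formula. The constant $c_q$ is the cost when $\psi$ is identically 1, so it is a nonnegative integer. $\square$

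**Proof of Lemma 8:** Set $B=c_qD|\Gamma|$. Extend an optimal assignment of the variables to a codeword $c$, and let $z(g,\beta)=(-1)^{c(g)+\beta}$. No element is bad, and $\prod_i\psi(g_i)=1$ on every check. The checks thus cost $B$ in total, and the constraint edges cost $2u(F)$.

Now take any nearly balanced cut, and let $\nu$ be the number of bad elements. The term $1-\prod_i\psi(g_i)$ is never negative, and it equals 1 on the $D\nu$ checks whose first entry is bad.

We have $\mathbb E\varphi^2=\nu/|\Gamma|$. Also, $|\mathbb E\varphi|$ is at most $\nu/|\Gamma|$, and near balance means that it is at most $1/(2q^2)$. Theorem 3 now gives
$$\sum_{\text{checks}}\ \sum_{i<i'}\varphi(g_i)\varphi(g_{i'})\le\frac{q^2}2\,D\nu\Big(\frac1{2q^2}+\frac1{q^3}\Big)\le\frac{D\nu}2 .$$
So the checks cost at least $B+2^{q-3}D\nu\ge B+2\Delta\nu$.

Read an assignment from the sides of the literals $(g,0)$. It violates at least $u(F)$ constraints, and at most $\Delta\nu$ of these involve a bad element. Each of the others has both of its edges cut. The constraint edges thus cost at least $2u(F)-2\Delta\nu$. Adding the two bounds proves the lemma. $\square$

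### 4.2 Obtaining exactly $j$ vertices

Let $M=O(m)$ be the number of edges of $H$. Literals have bounded degree, and $M=O(|\Gamma|)$. So we can fix an integer constant $L_0$ that bounds the degrees of the literals and satisfies $L_0|\Gamma|\ge4q^2M$. Define
$$L=\begin{cases}L_0&\text{if }n-2j>L_0|\Gamma|+2M,\\ 4q^2L_0&\text{otherwise.}\end{cases}$$
Let $a\le M$ be the sum of the degrees of the auxiliary vertices, and put $W=L|\Gamma|+a$. Choose the constant $C$ so that $Cm>2W+M$ in both cases. Then $j>2W+M$, and $B\le M\le Cm$.

**Inflating stage.** Replace each vertex of $H$ by an expander, as in [27], with the following sizes:

- $L$ vertices for a literal;
- $2q$ vertices for an auxiliary vertex, which is its degree;
- $j-W$ vertices for $s$, and $n-j-W$ vertices for $t$.

Each size is at least the degree in $H$, so we can attach the edges of $H$ at distinct vertices. Finally, add $a$ isolated vertices. The resulting graph $G$ is simple, and its degrees are at most $\Delta$. It has $2W$ vertices outside the two terminal expanders, and $n$ vertices in all.

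**Lemma 10** $b_j(G)=B+2u(F)$.

**Proof:** Take the cut that attains equality in Lemma 8. The expanders on the side of $s$ contain between $j-a$ and $j$ vertices. Adding isolated vertices gives a set of exactly $j$ vertices. Hence $b_j\le B+2u(F)\le M$.

Conversely, let $S$ be an optimal set of $j$ vertices. In each expander, move the minority to the side of the majority, and call the new set $S'$. Inside an expander, $S$ cuts at least as many edges as there are minority vertices. Each vertex has at most one edge leaving its expander. So the cut does not grow, and at most $M$ vertices move.

Let $\ell$ be the number of literal expanders in $S'$. The number of vertices of $S'$ outside the terminal expanders is $W+\xi$, where
$$|\xi|\le W,\qquad\big|\xi-L(\ell-|\Gamma|)\big|\le a\le M .$$
If $S'$ contains neither terminal, then $|S'|\le2W<j-M$. If it contains both, then $|S'|\ge n-2W>j+M$. Both are impossible, so $S'$ defines an $s$–$t$ cut of $H$. We check that this cut is nearly balanced.

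Suppose that $S'$ contains $s$. Then $|S'|=j+\xi$, so $|\xi|\le M$. Hence
$$\big|\ell-|\Gamma|\big|\le 2M/L\le|\Gamma|/(2q^2).$$

Suppose that $S'$ contains $t$. Then $|S'|=n-j+\xi$, so $n-2j\le W+M\le L|\Gamma|+2M$. This excludes the first case in the definition of $L$. In the second case,
$$\big|\ell-|\Gamma|\big|\le\frac{n-2j+2M}{L}\le\frac{L_0|\Gamma|+4M}{4q^2L_0}\le\frac{|\Gamma|}{2q^2}.$$

Either way, Lemma 8 shows that the cut has size at least $B+2u(F)$. $\square$

All four stages run in deterministic time $n^{O(1)}$. This proves Theorem 1.

## 5 Lower bounds for approximation

We use the quasilinear PCP theorem [3, 7], followed by the standard linear-size reductions to maximum cut [27]. Together they give a constant $\gamma>0$ and a polynomial time algorithm with the following property. From a 3CNF formula with $m_0$ clauses, it produces a multigraph $F$ with $m\le m_0(\log m_0)^{O(1)}$ edges and a number $u_0\le m$. If the formula is satisfiable, then $u(F)\le u_0$. Otherwise $u(F)\ge u_0+\gamma m$.

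**Proof of Theorem 2:** Let $\varepsilon=\gamma/(C+2)$, and apply Theorem 1 to $F$. A satisfiable formula gives $b_j\le B+2u_0\le(C+2)m$. An unsatisfiable one gives
$$b_j\ge B+2u_0+2\gamma m>(1+\varepsilon)(B+2u_0).$$
So an approximation within $1+\varepsilon$ decides the formula. It remains to choose $n$ and $j$. We may assume that $m$ is large.

For the first two items, take
$$n=2^{\lceil((C+2)m)^{1/(1+\delta)}\rceil},$$
so that $(\log n)^{1+\delta}\ge(C+2)m$. For the first item use $j=j(n)$, which lies between $Cm$ and $n/2$. For the second use $j=n/2$, and note that $b\le(C+2)m\le(\log n)^{1+\delta}$. In both cases, time polynomial in $n$ is $2^{O(m^{1/(1+\delta)})}$.

For the third item, take $n=2Cm$ and $j=n/2$. The running time is then $2^{O(m^{1-\delta})}$, apart from the polynomial cost of the reduction.

Since $m=m_0^{1+o(1)}$ or less, each case decides 3SAT in time $2^{O(m_0^{1-\delta'})}$ for some $\delta'>0$. This contradicts Hypothesis S. The reduction is deterministic, so the same argument applies to randomized algorithms. $\square$

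**Remark:** In particular, under Hypothesis S no polynomial time algorithm approximates $b_j$, for all $j$, within $1+O(j/(\log n)^{1+\delta})$ or within $1+O(j^{1-\delta}/\log n)$. For $0<\delta<1$, both ratios tend to 1 at $j=\lceil(\log n)^{1+\delta/2}\rceil$. It remains open whether some larger constant ratio can be achieved for these values of $j$.
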